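# Sharp Effective Sample Sizes for Risk Estimation over Hypothesis Classes under Gaussian Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk bounds for dependent data usually replace the sample size $n$ by a single effective sample size. We determine the correct replacement for a whole hypothesis class when the observations are arbitrary functions of a $p$-variate Gaussian field. For rough fields at arbitrary sites, the uniform error over a class of VC dimension $d$ is at most of order $\sqrt{d/N(d)}$, with $N(d)$ explicit. This order is attained on homogeneous designs with nonnegative correlations. The number $N(d)$ grows with the complexity of the class. For a scalar autoregression with correlation length $\ell$, the sharp rate is $\sqrt{(d+\ell)/n}$, whereas blocking gives $\sqrt{d\ell/n}$. We also prove that, for every Gaussian field and every function class, the uniform error is at most a constant $C(p)$ times that of an independent sample whose size is set by two second-moment quantities. This needs no mixing, stationarity or bound on the spectrum. As an application, we obtain training guarantees under covariate shift with dependent residuals.

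## 1 Introduction

Environmental and geospatial models are trained and scored on observations that are correlated in space or time. The usual correction replaces $n$ by an effective sample size computed from autocorrelations.

Zaytsev, Koldasbayeva and Serov (2026) develop this correction for Kernel Mean Matching (KMM), which estimates risk under covariate shift by reweighting. Their main theorem concerns one fixed predictor, under geometric $\beta$-mixing and conditionally independent residuals. They then model the loss as a Gaussian process (GP) and derive a closed-form effective sample size that is larger for rougher losses. This formula is a surrogate which their theorem does not cover, and they leave a full treatment of model selection and training open.

Training requires risk estimates that are accurate over an entire class. This raises two questions. Does an effective sample size computed from single averages remain valid for a class? If so, is it the right number?

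We answer both questions for data generated by a Gaussian field. On homogeneous designs, the classical effective sample size is valid for every class. It is generally not sharp, because a rich class must separate nearby values, and small differences in value decorrelate quickly. Our contributions are as follows.

1. For rough fields, we prove matching finite-sample upper and lower bounds on the uniform error over VC classes, with no logarithmic gap (Theorem 1). The resulting effective sample size agrees, up to constants, with the GP formula of Zaytsev et al. at bandwidth $d^{-1/p}$.
2. For arbitrary Gaussian fields, including singular and long-memory ones, we compare the empirical process of every class with that of an independent sample (Theorem 2).
3. We show that the sharp formula also holds for smooth stationary sequences in the large-sample limit (Theorem 3), but can fail for smooth fields in finite samples.
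4. We derive uniform target-risk bounds for KMM over a class of weight functions, and identify three regimes for Matérn fields (Corollaries 1 and 2).

## 2 Related Work

KMM is due to Huang et al. (2006), and Yu and Szepesvári (2012) analysed it for independent samples. Uniform bounds under $\beta$-mixing rest on blocking (Yu, 1994; Mohri and Rostamizadeh, 2009), which multiplies the complexity of the class by the block length. Under Dobrushin's condition, studied by Dagan et al. (2019), the worst-case cost of dependence is also multiplicative (Chen, Liang and Wang, 2026). Under strong mixing, Dedecker et al. (2026) prove uniform limit theorems from bracketing conditions.

For functions of Gaussian sequences, classical limit theorems include those of Breuer and Major (1983), Dehling and Taqqu (1989) and Arcones (1994). Recent work treats Hilbert-valued functions (Düker and Zoubouloglou, 2024) and partial-sum processes (Mansanarez, Poly and Zheng, 2026). These results concern a fixed process as $n\to\infty$. Theorems 1 and 2 hold in finite samples, uniformly over covariances.

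Fast decorrelation of small sets is well known from local times (Berman, 1973; Geman and Horowitz, 1980) and continuous-time density estimation (Castellana and Leadbetter, 1986; Dalalyan and Reiß, 2007). Van der Vaart and van Zanten (2005) use local time to characterize Donsker classes for scalar diffusions. Our exponents are consistent with this literature. We show that they govern every VC class, with no geometric or smoothness condition on its members.

Our proofs borrow finite-range decompositions (Brydges, Guadagni and Mitter, 2004), covers of dependency graphs by independent sets (Janson, 2004), and the paving theorem of Marcus, Spielman and Srivastava (2015).

**Table 1: Positioning relative to related theory.**

| Reference | Setting | Result |
|---|---|---|
| Yu (1994); Mohri and Rostamizadeh (2009) | $\beta$-mixing, block length $q$ | $\sqrt{dq/n}$, up to logarithms |
| Chen et al. (2026) | Dobrushin coefficient $a<1$ | $\sqrt{d/((1-a)n)}$ |
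| Zaytsev et al. (2026) | GP model for one loss | Variance formula |
| Theorem 1 | Rough Gaussian fields | $\sqrt{d/N(d)}$, with a matching lower bound |
| Theorem 2 | All Gaussian fields | Comparison with independent sampling for every class |

## 3 Theory

### 3.1 Problem Setup

Let $Z_1,\dots,Z_n$ be jointly Gaussian vectors, each with the standard law $\gamma$ on $\mathbb R^p$. Let $U_1,\dots,U_n$ be i.i.d. and independent of $Z$. We observe $O_t=G(Z_t,U_t)$, where $G$ is any measurable map. Thus $O_t$ may contain covariates and a label, and unobserved coordinates of $Z_t$ may make the residuals dependent.

Write $P$ for the law of $O_t$ and $P_n$ for the empirical measure. For real $M\ge1$, let $P^*_M$ be the empirical measure of $\lceil M\rceil$ independent draws from $P$. Define

$$
\mathcal E_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|P_nf-Pf|,\qquad
\Delta_M(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|P_M^*f-Pf|.
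$$

All classes are countable or pointwise separable.

A class of $[-1,1]$-valued functions has *Rademacher dimension* at most $d$ if, for all points $o_i$ and real numbers $a_i$,

$$
\mathbb E\sup_{f}\Big|\sum_i\varepsilon_ia_if(o_i)\Big|\le\Big(d\sum_ia_i^2\Big)^{1/2},
$$

where the $\varepsilon_i$ are independent signs. By Dudley's entropy bound, a class of VC dimension or pseudo-dimension $d\ge1$ has Rademacher dimension $O(d)$ (van der Vaart and Wellner, 1996).

**Assumption 1 (Common Correlation).** $\operatorname{Cov}(Z_s,Z_t)=r_{st}I_p$ for a correlation matrix $R=(r_{st})$.

**Assumption 2 (Roughness).** There are $\kappa\in(0,1]$ and correlation matrices $R_1,R_2,\dots$ such that

$$
R\succeq\kappa\sum_{j\ge1}2^{-j}R_j,\qquad (R_j)_{st}=0\ \text{ whenever }\ |r_{st}|\le1-2^{-j}.
$$

**Assumption 3 (Homogeneous Design).** There is $L\ge1$ such that, for all $x\in[0,1)$,

$$
\max_t\#\{s:|r_{st}|>x\}\le \frac Ln\,\#\{(s,t):|r_{st}|>x\}.
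$$

*Remark 1 (Scope).* Assumption 2 is a form of local nondeterminism. It holds with $R_j=I$ for every covariance with a nugget, meaning $R\succeq\kappa I$. It also holds for Matérn correlations of smoothness $\nu\in(0,1)$, including the exponential model. In that case the sites in $\mathbb R^D$ and the range are arbitrary, and $\kappa$ depends only on $\nu$ and $D$. Assumption 3 holds with $L=4^D$ on a cubic grid whenever $|r_{st}|$ decreases with distance. Appendix F verifies the last two statements.

Constants $c,C$, and those hidden in $\asymp$, depend only on $p$ and, where assumed, on $\kappa$ and $L$.

### 3.2 Main Bound

For $d\ge1$ and $r\in[0,1]$, set

$$
K_d(r)=\min\Big\{d,\ \frac{r}{(1-r)^{p/2}}\Big\},\qquad
N(d)=\frac{d\,n^2}{\sum_{s,t}K_d(|r_{st}|)},
\tag{1}
$$

with $K_d(1)=d$. Then $N(1)\asymp n^2/\sum_{s,t}|r_{st}|$, which for nonnegative correlations is the classical effective sample size. The function $N(d)$ is nondecreasing and takes values in $[1,n]$. It tends to $n$ if no two sites are perfectly correlated.

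**Theorem 1 (Sharp Effective Sample Size).** *Suppose Assumptions 1 and 2 hold, and let $d\ge1$.*

*(a) Every class of Rademacher dimension at most $d$ satisfies*
$$\mathcal E_n(\mathcal F)\le C\sqrt{d/N(d)}.$$

*(b) Under Assumption 3, every class of $[-1,1]$-valued functions satisfies*
$$\mathcal E_n(\mathcal F)\le C\Big\{\Delta_{N(d)}(\mathcal F)+\sqrt{d/N(d)}\Big\}.$$

*(c) Under Assumption 3, if all $r_{st}\ge0$ and $O_t=Z_t$, then*
$$\sup_{\mathrm{VC}(\mathcal F)\le d}\mathcal E_n(\mathcal F)\asymp\min\Big\{1,\sqrt{d/N(d)}\Big\},$$
*where the supremum is over classes of indicator functions on $\mathbb R^p$.*

**Interpretation.** Two sites count as duplicates only when $1-|r_{st}|$ is of order $d^{-2/p}$ or smaller. Any other pair contributes an amount to the squared error that does not depend on $d$. In part (b), $d$ is a free parameter. Increasing it enlarges the independent comparison sample and also increases the additive term.

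**Relation to the GP Formula.** With unit input variance, bandwidth $h$ and $a=2/h^2$, the formula of Zaytsev et al. is

$$
n_{\mathrm{eff}}^{\mathrm{GP}}(h)=\frac{n^2}{\sum_{s,t}\bar\rho(r_{st})},\qquad
\bar\rho(r)=\frac{(1+a(1-r))^{-p/2}-(1+a)^{-p/2}}{1-(1+a)^{-p/2}}.
$$

Choose $h\asymp d^{-1/p}$ so that $(1+a)^{p/2}=1+d$, and put $\theta=a/(1+a)$. For $r\in[0,1]$,

$$
d\,\bar\rho(r)=(1-\theta r)^{-p/2}-1\asymp K_d(r),
$$

because $\theta\ge c$ and $1-\theta r\asymp\max\{1-\theta,1-r\}$. Hence $N(d)\asymp n_{\mathrm{eff}}^{\mathrm{GP}}(h)$ for nonnegative correlations. Under the conditions of part (c), the surrogate therefore gives the exact worst-case order for VC classes, although their members may be discontinuous.

**Application to Risk Estimation.** Let $O_t=(X_t,Y_t)$. The target has covariate law $Q$ and the same conditional law of $Y$ given $X$. Let $\hat Q$ be any estimate of $Q$. For a hypothesis $g$ with loss $\ell_g\in[0,1]$, put $m_g(x)=\mathbb E[\ell_g\mid X=x]$, so that the target risk is $R_{\mathrm{te}}(g)=Qm_g$.

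Let $\Phi$ be the feature map of a separable reproducing kernel Hilbert space $\mathcal H$, with $\|\Phi(x)\|_{\mathcal H}\le1$. Given a class $\mathcal W$ of weight functions with values in $[0,B]$, take a measurable minimizer

$$
\hat w\in\arg\min_{w\in\mathcal W}\|P_n(w\Phi)-\hat Q\Phi\|_{\mathcal H},\qquad \hat R(g)=P_n(\hat w\,\ell_g).
$$

This is KMM with the weights restricted to $\mathcal W$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, the classes $\{\ell_g\}$ and $\mathcal W/B$ have Rademacher dimension at most $d$, and $\|m_g\|_{\mathcal H}\le\Lambda$ for all $g$. Then*

$$
\mathbb E\sup_g|\hat R(g)-R_{\mathrm{te}}(g)|
\le CB\sqrt{\frac d{N(d)}}+\Lambda\Big(\epsilon_{\mathcal W}+\frac{B}{\sqrt{N(1)}}+2\,\mathbb E\|\hat Q\Phi-Q\Phi\|_{\mathcal H}\Big),
$$

*where $\epsilon_{\mathcal W}=\inf_{w\in\mathcal W}\|P(w\Phi)-Q\Phi\|_{\mathcal H}$. A minimizer of $\hat R$ has expected excess target risk at most twice this bound.*

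The term $\epsilon_{\mathcal W}$ vanishes if $\mathcal W$ contains the density ratio. The corollary needs neither mixing nor conditional independence of the residuals.

### 3.3 Arbitrary Covariances and Arbitrary Classes

The next theorem uses none of Assumptions 1–3. Write $C_{st}=\operatorname{Cov}(Z_s,Z_t)$ and $\bar Z=n^{-1}\sum_tZ_t$, and let $\|\cdot\|_{\mathrm F}$ denote the Frobenius norm.

**Theorem 2 (Comparison with Independent Sampling).** *Suppose $N\ge1$ satisfies*

$$
\mathbb E|\bar Z|^2\le\frac pN,\qquad \max_t\frac1n\sum_s\|C_{st}\|_{\mathrm F}^2\le\frac pN.
\tag{2}
$$

*Then every class $\mathcal F\subset L^1(P)$ satisfies*
$$\mathcal E_n(\mathcal F)\le C\,\Delta_N(\mathcal F),$$
*where $C$ depends only on $p$.*

**Interpretation.** The sample average of $|Z_t|^2$ has variance $2n^{-2}\sum_{s,t}\|C_{st}\|_{\mathrm F}^2$. Suppose the row sums in (2) are within a constant factor of their mean. Condition (2) then says, up to that factor, that the averages of $Z_t$ and $|Z_t|^2$ are as accurate as with $N$ independent observations. The theorem extends this accuracy to every class of functions.

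In this setting the largest admissible $N$ cannot be improved in order. One of $z_1,\dots,z_p,|z|^2$ has a sample average with variance of order $1/N$, and the $L^1$ and $L^2$ norms of Gaussian polynomials of degree two are comparable.

For smooth fields, Theorem 2 lets us recover formula (1) in the limit. This includes the squared-exponential correlations used in the experiments of Zaytsev et al.

**Theorem 3 (Smooth Stationary Sequences).** *Let $O_t=Z_t$ be a stationary sequence satisfying Assumption 1, with $r_{st}=r(s-t)\ge0$ and $\sum_{u\in\mathbb Z}r(u)<\infty$. Put $\tau_d=\lim_n n/N(d)=d^{-1}\sum_uK_d(r(u))$. Then*

$$
\sup_{\mathrm{VC}(\mathcal F)\le d}\ \limsup_{n\to\infty}\sqrt n\,\mathcal E_n(\mathcal F)\asymp\sqrt{d\,\tau_d},
$$

*with constants depending only on $p$.*

## 4 Examples

### 4.1 Matérn Fields

**Corollary 2.** *Suppose Assumption 1 holds on the grid $\{1,\dots,m\}^D$, with $n=m^D$ and a Matérn correlation of smoothness $\nu\in(0,1)$ and range $\ell\in[1,m]$. With constants depending only on $p,\nu,D$,*

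$$
\frac d{N(d)}\asymp\frac dn+\frac{\ell^D}n\times
\begin{cases}
1,&\nu p<D,\\
\log(ed),&\nu p=D,\\
d^{\,1-D/(\nu p)},&\nu p>D.
\end{cases}
$$

*If $\nu p<D$, every class of $[-1,1]$-valued functions satisfies*
$$\mathcal E_n(\mathcal F)\le C\big\{\Delta_n(\mathcal F)+\sqrt{\ell^D/n}\big\}.$$

By Theorem 1(c), the first display gives the squared worst-case VC error whenever it is at most one. The usual substitution of $n/\ell^D$ for $n$ would give $d\ell^D/n$.

When $\nu p<D$, the complexity of the class is charged at the full sample size, and dependence adds only the error of one scalar mean. The scalar autoregression is the case $p=D=1$, $\nu=1/2$.

### 4.2 Roughness Cannot Be Dropped from Theorem 1

Take $p=1$, $n=m^2$ and

$$Z_{(i,j)}=\xi_i\cos(j/m)+\xi_i'\sin(j/m),\qquad 1\le i,j\le m,$$

with independent standard normal coefficients. Formula (1) gives $d/N(d)\le d/m^2+C(\log m)/m$.

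For each choice of the $2m$ coefficients from $m^{-3}\mathbb Z\cap[-m,m]$, form the union of the intervals of radius $m^{-3}$ around the resulting $n$ values. These sets form a class of VC dimension at most $d=Cm\log m$. Each has probability at most $2/m$, yet with probability tending to one, one of them contains the whole sample. Thus $\mathcal E_n\to1$ while $d/N(d)\to0$.

## 5 Conclusion and Limitations

For Gaussian-generated data on homogeneous designs, the classical effective sample size is valid uniformly over every function class. For rough fields, the sharp effective sample size is $N(d)$, which increases with the complexity of the class. The relation between smoothness and dependence that Zaytsev et al. found in a surrogate model thus also describes worst-case uniform risk estimation.

**Limitations and Future Work.** Our bounds are in expectation, and the constants grow with $p$, so they do not supply calibrated confidence intervals. The lower bounds concern the empirical risk and do not apply to all estimators. Corollary 1 restricts the KMM weights to a function class. The exact finite-sample rate for smooth fields without a nugget remains open; Section 4.2 shows that it needs a further term.

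# Supplementary Materials

## A Notation and Elementary Bounds

Composing each function with $G$, we may take $O_t=(Z_t,U_t)$. We use the symmetrization, contraction and Gaussian concentration inequalities as stated in Ledoux and Talagrand (1991).

Write $\varphi_\eta$ for the $\mathcal N(0,\eta I_p)$ density, and put

$$
k(r)=r(1-r)^{-p/2},\qquad v_d=\frac d{N(d)}=\frac1{n^2}\sum_{s,t}K_d(|r_{st}|).
$$

Then $K_d(r)\ge r$ and $v_1\le1$. Moreover, $v_d$ is nondecreasing and $v_d/d$ is nonincreasing.

Let $J$ be the least positive integer with $2^{Jp/2}\ge d$, so that $2^{Jp/2}\le2^{p/2}d$. Summing a geometric series gives

$$
\sum_{j=1}^J2^{jp/2}\mathbf 1\{r>1-2^{-j}\}\le CK_d(r).
\tag{3}
$$

For $0\le r\le1-2^{-J}$, we also have

$$
k(r)\le CK_d(r),\qquad (1-r)^{-p/2}\le C(1+K_d(r)).
\tag{4}
$$

Call $s$ and $t$ *$j$-neighbours* if $|r_{st}|>1-2^{-j}$. Each site is its own neighbour. Integrating Assumption 3 against $dK_d(x)$ gives

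$$
\max_t\sum_sK_d(|r_{st}|)\le Lnv_d.
\tag{5}
$$

## B Three Lemmas

**Lemma 1 (Conditional Densities).** *Let $V_t$, $t\in S$, be centered and jointly Gaussian, with $\Gamma_{st}=\operatorname{Cov}(V_s,V_t)$ and $\Gamma_{tt}=(1-\eta)I_p$ for some $\eta\in(0,1)$. Put $q_t(z)=\varphi_\eta(z-V_t)/\varphi_1(z)$. Then*

$$
\mathbb E\int q_sq_t\,d\gamma=\det(I-\Gamma_{st})^{-1}.
\tag{6}
$$

*If $\Gamma_{st}=\rho_{st}I_p$ for all $s,t$, then also*

$$
\mathbb E\int\Big|\sum_{t\in S}(q_t-1)\Big|\,d\gamma\le C\Big(\sum_{s,t\in S}k(|\rho_{st}|)\Big)^{1/2}.
\tag{7}
$$

*Proof.* Add independent $\mathcal N(0,\eta I_p)$ noises to $V_s$ and $V_t$, using two different noises even if $s=t$. This gives standard Gaussian vectors $W,W'$ with cross-covariance $\Gamma=\Gamma_{st}$. We have $\mathbb Eq_t(z)=1$, and $\varphi_1(z)^2\,\mathbb Eq_s(z)q_t(z)$ is the joint density of $(W,W')$ at $(z,z)$.

The left side of (6) is therefore the Lebesgue integral of the $\mathcal N(0,I-\Gamma^\top\Gamma)$ density evaluated at $(I-\Gamma^\top)z$. A change of variables proves (6).

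If $\Gamma=\rho I_p$, the same identity gives

$$
\mathbb Eq_s(z)q_t(z)=(1-\rho^2)^{-p/2}\exp\Big(\frac{\rho|z|^2}{1+\rho}\Big).
$$

This differs from $1$ by at most $Ck(|\rho|)e^{|z|^2/2}$. For $|\rho|\ge1/2$ the bound is immediate, and for $|\rho|<1/2$ it follows by differentiating in $\rho$.

Sum these covariances over $s,t$ and take the square root. Integrating in $z$ proves (7), since $\int e^{|z|^2/4}d\gamma<\infty$. ∎

The next lemma uses the recolouring argument of Lovász (1966).

**Lemma 2 (Colouring).** *Let $\chi$ be a positive integer, let a finite graph have maximum degree less than $\chi$, and let $c_{st}\ge0$ be symmetric weights. There is a proper colouring with $2\chi$ colours such that, for every colour class $S$ and every $t\in S$,*
$$\sum_{s\in S\setminus\{t\}}c_{st}\le\chi^{-1}\sum_{s\ne t}c_{st}.$$

*Proof.* Among proper colourings, choose one that minimizes the total weight of pairs with equal colours. At least $\chi$ colours are admissible at $t$. One of them carries at most a $1/\chi$ fraction of the weight incident to $t$. By minimality, so does the colour of $t$. ∎

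**Lemma 3 (Poisson Comparison).** *Let $O_t$, $t\in S$, be independent, with densities $q_t$ relative to $P$. Suppose $Pf=0$ and $|f|\le b$ for all $f\in\mathcal F$. For all $M\ge1$ and $A\ge0$,*

$$
\mathbb E\sup_f\Big|\sum_{t\in S}\big(f(O_t)-\mathbb Ef(O_t)\big)\Big|
\le C\Big\{(A+M)\Delta_M(\mathcal F)+b\int\Big(\sum_{t\in S}q_t-A\Big)_+dP\Big\}.
$$

*Proof.* For a finite measure $\mu$, let $\Psi(\mu)$ be the expectation of $\sup_f|\sum_o\varepsilon_of(o)|$, where the sum runs over a Poisson process of intensity $\mu$. The function $\Psi$ is monotone by Jensen's inequality and subadditive by superposition. It is at most $b$ times the total mass of $\mu$.

Following Le Cam's Poissonization, replace each pair $(\varepsilon_t,O_t)$ by a Poisson$(1)$ number of independent copies, the first being the original pair. The points form a Poisson process of intensity $\mu=\sum_tq_tP$. Given the original pairs, the signed sum has mean $(1-e^{-1})\sum_t\varepsilon_tf(O_t)$. By symmetrization and Jensen's inequality, the left side of the lemma is at most

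$$C\Psi(\mu)\le C\Psi(AP)+Cb\int\Big(\sum_tq_t-A\Big)_+dP.$$

Split the Poisson$(A)$ sample into groups of size at most $\lceil M\rceil$. The expected number of groups is at most $1+A/\lceil M\rceil$. By desymmetrization, each contributes at most $2\lceil M\rceil\Delta_M$ to $\Psi(AP)$. ∎

## C Proof of the Main Bound (Theorem 1)

### C.1 Upper Bounds

Put $\eta=\kappa2^{-J}$. By Assumption 2, we may write $Z=V+\sqrt\eta\,\xi$, where $V$ and $\xi$ are independent Gaussian fields with covariances $(R-\eta R_J)\otimes I_p$ and $R_J\otimes I_p$.

Given $V$, the observation $O_t$ has density $q_t$ relative to $P$, with $q_t$ as in Lemma 1. On a set containing no two distinct $J$-neighbours, the observations are conditionally independent.

Let $\rho=R-\eta R_J$. For non-neighbours, $\rho_{st}=r_{st}$. For neighbours, $|\rho_{st}|\le1-\eta$. By (3) and (4), all pairs therefore satisfy

$$
k(|\rho_{st}|)\le CK_d(|r_{st}|).
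\tag{8}
$$

Decompose

$$
P_nf-Pf=\frac1n\sum_t\big(f(O_t)-\mathbb E[f(O_t)\mid V]\big)+\int f\cdot\frac1n\sum_t(q_t-1)\,dP.
\tag{9}
$$

By (7) and (8), the expected supremum of the second term over all $|f|\le1$ is at most $C\sqrt{v_d}$. It remains to bound the first term. Let $b_t$ be the number of $J$-neighbours of $t$. By (3),

$$
d\sum_tb_t\le Cn^2v_d.
\tag{10}
$$

**Part (a).** We use the random independent set of Caro and Wei (see Alon and Spencer, 2016). Order the sites uniformly at random, independently of everything else. Let $S$ consist of the sites that precede all their other $J$-neighbours. Then $S$ contains no two distinct neighbours, and $\mathbb P(t\in S)=1/b_t$.

For any numbers $y_t$, we have $\sum_ty_t=\mathbb E_S\sum_{t\in S}b_ty_t$. Apply Jensen's inequality, and then symmetrize conditionally on $(V,S)$. The expected supremum of the first term of (9) is at most

$$
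\frac{2\sqrt d}n\,\mathbb E\Big(\sum_{t\in S}b_t^2\Big)^{1/2}\le\frac2n\Big(d\sum_tb_t\Big)^{1/2}\le C\sqrt{v_d}.
$$

**Part (b).** Center the class, so that $|f|\le2$, and put $M=N(d)$. By Assumption 3 and (10), there is an integer $\chi\asymp n/M$ with $\chi\ge\max_tb_t$. Apply Lemma 2 to the $J$-neighbour graph with weights $K_d(|r_{st}|)$. Including the diagonal terms,

$$
\sum_{S}\sum_{s,t\in S}K_d(|r_{st}|)\le nd+n^2v_d/\chi,
$$

where $S$ runs over the colour classes.

On each class, apply Lemma 3 conditionally on $V$ with $A=|S|$, followed by (7) and (8). Sum over the classes and use Cauchy–Schwarz. The expected supremum of the first term of (9) is at most

$$
\frac Cn\Big\{(n+2\chi M)\Delta_M+\big(2\chi nd+2n^2v_d\big)^{1/2}\Big\}\le C\big(\Delta_M+\sqrt{v_d}\big).
$$

### C.2 Lower Bound

The upper bound in (c) follows from (a), the inequality $v_{Cd}\le Cv_d$, and $\mathcal E_n\le1$.

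For the lower bound, let $m$ be the largest integer with $m^p\le d$ and $v_{m^p}\le1$. Then $v_{m^p}\ge2^{-p}v_{(m+1)^p}\ge2^{-p}\min\{1,v_d\}$. We may therefore assume that $d=m^p$ and $v_d\le1$.

Partition $[1,2]^p$ into $d$ cubes of side $1/m$. Their unions form a class of VC dimension $d$. Its uniform error is at least $\frac12\sum_A|Y_A|$, where $Y_A=P_n(A)-\gamma(A)$ and $A$ runs over the cubes. We prove that every cube satisfies

$$
\mathbb EY_A^2\ge c\,v_d/d^2,\qquad \|Y_A\|_4\le C\sqrt{v_d}/d.
\tag{11}
$$

Hölder's inequality then gives

$$\mathbb E|Y_A|\ge(\mathbb EY_A^2)^{3/2}(\mathbb EY_A^4)^{-1/2}\ge c\sqrt{v_d}/d,$$

and summing over the cubes proves (c).

**Step 1 (Variance).** Let $W,W'$ be standard Gaussian vectors with cross-covariance $rI_p$, $r\ge0$. Put $\psi(r)=\operatorname{Cov}(\mathbf 1_A(W),\mathbf 1_A(W'))$. The Hermite expansion of $\psi$ is a power series with nonnegative coefficients. Its linear term gives

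$$\psi(r)\ge r\Big|\int_Az\,d\gamma\Big|^2\ge cr/d^2.$$

The vectors $(W+W')/2$ and $(W-W')/2$ are independent. Both $W$ and $W'$ lie in $A$ if the first lies in the concentric cube of half the side and the second has sup norm below $1/(4m)$. Since $\gamma(A)\le1/d$, for $r\ge1/2$ this yields

$$d^2\psi(r)\ge c\min\{d,(1-r)^{-p/2}\}-1.$$

A suitable positive combination of the two estimates removes the term $-1$. For $r<1/2$ the first estimate suffices. Thus

$$
\psi(r)\ge cK_d(r)/d^2\qquad(0\le r\le1).
\tag{12}
$$

Summing over pairs of sites proves the first part of (11).

**Step 2 (A Martingale over Scales).** By Assumption 2, write

$$Z=V^1+\sum_{j=1}^J\sqrt{\kappa2^{-j}}\,\xi^j,$$

where the Gaussian fields on the right are independent and $\xi^j$ has covariance $R_j\otimes I_p$. Define

$$V^{j+1}=V^j+\sqrt{\kappa2^{-j}}\,\xi^j,\qquad \eta_j=\kappa\sum_{i=j}^J2^{-i},\qquad g_j=\mathbf 1_A*\varphi_{\eta_j},$$

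with $g_{J+1}=\mathbf 1_A$. Then

$$T_j=\frac1n\sum_tg_j(V_t^j)=\mathbb E[P_n(A)\mid V^1,\dots,V^j]$$

is a martingale ending at $T_{J+1}=P_n(A)$. Since $A$ has volume $1/d$ and $2^{Jp/2}\ge d$,

$$
\|g_{j+1}\|_\infty\le C2^{jp/2}/d\quad(1\le j\le J),\qquad\|\nabla g_1\|_\infty\le C/d.
\tag{13}
$$

The covariance of $V^1$ is at most $R\otimes I_p$. As a function of a standard Gaussian vector, $T_1$ therefore has squared gradient at most

$$
\frac1{n^2}\sum_{s,t}r_{st}\langle\nabla g_1(V_s^1),\nabla g_1(V_t^1)\rangle\le Cv_d/d^2.
$$

Gaussian concentration gives $\|T_1-\gamma(A)\|_4\le C\sqrt{v_d}/d$.

**Step 3 (Martingale Increments).** Let $\chi_j$ be the largest number of $j$-neighbours of a site, and put $e_j=2^{jp/2}\chi_j/n$. Assumption 3 and (3) give

$$
\sum_{j=1}^Je_j\le Cv_d\le C.
\tag{14}
$$

Apply Lemma 2 to the $j$-neighbour graph with weights $1+K_d(r_{st})$. By (5), each colour class $S$ satisfies

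$$\sum_{s\in S\setminus\{t\}}(1+K_d(r_{st}))\le Cn/\chi_j\qquad(t\in S).$$

In particular, $|S|\le Cn/\chi_j$.

Write $H_t=g_{j+1}(V_t^{j+1})\ge0$. By (13), $\mathbb EH_t^2\le C2^{jp/2}/d^2$. For distinct $s,t\in S$, the remaining noises at $s$ and $t$ are independent. Hence, by (4),

$$
\mathbb EH_sH_t=\mathbb P(Z_s\in A,Z_t\in A)\le d^{-2}(1-r_{st})^{-p/2}\le Cd^{-2}(1+K_d(r_{st})).
$$

By (14), $2^{jp/2}\le Cn/\chi_j$. Combining these bounds gives $\|\sum_{t\in S}H_t\|_2\le Cn/(\chi_jd)$.

Given $V^j$, the variables $H_t$, $t\in S$, are independent with means $g_j(V_t^j)$. Symmetrization, Khinchine's inequality and (13) now give

$$
\Big\|\sum_{t\in S}\big(H_t-g_j(V_t^j)\big)\Big\|_4
\le C\Big\|\sum_{t\in S}H_t^2\Big\|_2^{1/2}
\le\frac Cd\Big(\frac{2^{jp/2}n}{\chi_j}\Big)^{1/2}.
$$

Sum over the $2\chi_j$ classes and divide by $n$ to obtain $\|T_{j+1}-T_j\|_4\le C\sqrt{e_j}/d$. By Burkholder's inequality and (14),

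$$
\|T_{J+1}-T_1\|_4^2\le C\sum_j\|T_{j+1}-T_j\|_4^2\le Cv_d/d^2.
$$

Together with Step 2, this proves (11). ∎

## D Proof of the Comparison Theorem (Theorem 2)

We use the following form of the solution to the Kadison–Singer problem.

**Paving Theorem (Marcus, Spielman and Srivastava, 2015).** *For each $\epsilon>0$ there is an integer $k_\epsilon$ with the following property. For every square matrix $T$ with zero diagonal, the indices can be partitioned into at most $k_\epsilon$ sets whose principal submatrices have operator norm at most $\epsilon\|T\|$.*

Center $\mathcal F$, put $M=\lceil N\rceil$, and assume $0<\Delta_M<\infty$, since the other cases are trivial. Condition (2) implies $N\le n$.

**Step 1 (Truncation).** Let $F=\sup_f|f|$, let $O_1^*,\dots,O_M^*$ be independent with law $P$, and put $b=4M\Delta_M$. Jensen's inequality and desymmetrization give

$$\mathbb E\max_iF(O_i^*)\le\mathbb E\sup_f\Big|\sum_i\varepsilon_if(O_i^*)\Big|\le b/2.$$

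The maximum therefore exceeds $b$ with probability at most $1/2$. Restricting to the disjoint events on which exactly one value exceeds $b$, we get

$$b/2\ge(M/2)\,P(F\mathbf 1\{F>b\}).$$

Replace each $f$ by the centered version of $f\mathbf 1\{F\le b\}$. This changes both $\mathcal E_n$ and $\Delta_M$ by at most $8\Delta_M$. Below, $\Delta_M$ keeps its original value, and the factor $9$ is absorbed into $C$.

Now $|f|\le2b$. Let $T=\sum_if(O_i^*)$. If $MPf^2\ge4b^2$, then $\mathbb ET^4\le4(\mathbb ET^2)^2$, so $\mathbb E|T|\ge\frac12\sqrt{MPf^2}$. Otherwise $\sqrt{MPf^2}<2b$. Hence $\sigma=\sup_f(Pf^2)^{1/2}$ satisfies

$$
\sigma\sqrt M+b\le CM\Delta_M.
\tag{15}
$$

**Step 2 (Partition).** Let $\Sigma_S$ be the covariance of $(Z_t)_{t\in S}$. We partition the sites into at most $Cn/N$ sets satisfying

$$
|S|\le M,\qquad \Sigma_S\succeq\tfrac12I,\qquad\max_{t\in S}\sum_{s\in S\setminus\{t\}}\|C_{st}\|_{\mathrm F}^2\le1.
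\tag{16}
$$

Lemma 2, with the empty graph and $\chi=\lceil pn/N\rceil$, gives the last property. Fix one colour class $S$, and obtain $\Sigma'\preceq\Sigma_S$ by replacing each eigenvalue $y$ of $\Sigma_S$ with $\min\{y,2\}$. Since $(y-2)_+\le(y-1)^2/4$,

$$\Sigma_S-\Sigma'\preceq\tfrac14(\Sigma_S-I)^2.$$

The diagonal blocks on the right are $\frac14\sum_{s\in S\setminus\{t\}}C_{ts}C_{st}\preceq\frac14I_p$. The diagonal blocks of $\Sigma'$ are therefore at least $\frac34I_p$.

Removing these blocks from $\Sigma'$ leaves a matrix of norm at most $2$. Grouped by coordinates of $\mathbb R^p$, it consists of $p^2$ matrices indexed by $S$, each with zero diagonal and norm at most $2$. Pave each with $\epsilon=1/(8p)$ and take the common refinement.

On each resulting piece, the off-diagonal part of $\Sigma'$ has norm at most $1/4$. This gives the second property in (16). Cutting the pieces to size at most $M$ adds at most $n/M$ sets.

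**Step 3 (One Piece).** Let $\beta_f=\mathbb E[f(O_1)Z_1]$, so that $|\beta_f|\le\sigma$ by Bessel's inequality. We claim that every set satisfying (16) obeys

$$
\mathbb E\sup_f\Big|\sum_{t\in S}\big(f(O_t)-\langle\beta_f,Z_t\rangle\big)\Big|\le CM\Delta_M.
\tag{17}
$$

On $S$, write $Z_t=V_t+\xi_t/\sqrt2$, with the $\xi_t$ independent standard Gaussian vectors that are independent of $V$. Take $q_t$ from Lemma 1 with $\eta=1/2$, and put

$$
W=\sum_{t\in S}V_t,\qquad\lambda(z)=\sum_{t\in S}\big(q_t(z)-1-\langle V_t,z\rangle\big).
$$

The function $1+\langle V_t,z\rangle$ is the projection of $q_t$ onto the affine functions in $L^2(\gamma)$. Also $\|\Gamma_{st}\|\le1/2$, and $\Gamma_{st}=C_{st}$ for $s\ne t$. By (6) and (16),

$$
\mathbb E\int\lambda^2d\gamma=\sum_{s,t\in S}\big\{\det(I-\Gamma_{st})^{-1}-1-\operatorname{tr}\Gamma_{st}\big\}\le C\sum_{s,t\in S}\|\Gamma_{st}\|_{\mathrm F}^2\le CM.
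$$

Cauchy–Schwarz and (16) give $\mathbb E|W|^2=\sum_{s,t\in S}\operatorname{tr}\Gamma_{st}\le CM^{3/2}$. Since $W$ is Gaussian, $\mathbb E|W|^4\le CM^3$. Consequently,

$$
\mathbb E\int\Big(\sum_{t\in S}q_t-3M\Big)_+d\gamma\le\mathbb E\int\Big(\frac{\langle W,z\rangle^4}{M^3}+\frac{\lambda(z)^2}M\Big)d\gamma\le C.
\tag{18}
$$

The sum in (17) equals

$$
\sum_{t\in S}\big(f(O_t)-\mathbb E[f(O_t)\mid V]\big)+\int f\lambda\,dP-\frac1{\sqrt2}\Big\langle\beta_f,\sum_{t\in S}\xi_t\Big\rangle.
$$

By Lemma 3 with $A=3M$ and (18), the first term has expected supremum at most $C(M\Delta_M+b)$. By Cauchy–Schwarz, each of the other two has expected supremum at most $C\sigma\sqrt M$. Now (15) proves (17).

**Final Synthesis.** Sum (17) over the at most $Cn/N$ pieces and divide by $n$. The linear terms recombine into $\langle\beta_f,\bar Z\rangle$. By (2) and (15),

$$\mathcal E_n(\mathcal F)\le C\Delta_M+\sigma\,\mathbb E|\bar Z|\le C\Delta_M.\qquad∎$$

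## E Proof of Theorem 3

First let $\mathcal F$ be finite. Write $f_i$ for the projection of $f$ onto the Hermite polynomials of degree $i$. For summable correlations, the Breuer–Major theorem in the vector form of Arcones (1994) states that $\sqrt n(P_n-P)$ converges on $\mathcal F$ to a centered Gaussian process $\mathbb G$. This process is linear in $f$, with

$$\operatorname{Var}\mathbb G(f)=\sum_{u\in\mathbb Z}\sum_{i\ge1}r(u)^i\|f_i\|_2^2.$$

The second moments are bounded, so $\sqrt n\,\mathcal E_n(\mathcal F)\to\mathbb E\max_{\mathcal F}|\mathbb G|$.

**Lower Bound.** At the cost of a constant, assume $d=m^p$. For each cube $A$ of Appendix C.2, (12) gives $\operatorname{Var}\mathbb G(\mathbf 1_A)\ge c\tau_d/d$. For the class of unions of these cubes,

$$\mathbb E\max|\mathbb G|\ge\tfrac12\sum_A\mathbb E|\mathbb G(\mathbf 1_A)|\ge c\sqrt{d\tau_d}.$$

**Upper Bound.** Put $\theta=1-2^{-J}$. Bernoulli's inequality gives $1\le p\theta^i+(1-\theta^i)^p$. Since $1-\theta^i\le\min\{1,i2^{-J}\}$ and $\sup_{i\ge1}i^pr^{i-1}\le C(1-r)^{-p}$,

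$$
r^i(1-\theta^i)^p\le Cr\min\Big\{1,\frac{2^{-J}}{1-r}\Big\}^{p}\le\frac{CK_d(r)}d.
$$

Let $\mathsf Tf(z)=\mathbb Ef(\sqrt\theta z+\sqrt{1-\theta}\,\xi)$ with $\xi\sim\gamma$. This operator multiplies $f_i$ by $\theta^{i/2}$. For all $f\in L^2(\gamma)$, it follows that

$$\operatorname{Var}\mathbb G(f)\le p\operatorname{Var}\mathbb G(\mathsf Tf)+C\tau_d\operatorname{Var}_\gamma f.$$

Increasing the covariance of a centered Gaussian vector increases its expected norm. With $\mathbb B$ the $\gamma$-Brownian bridge, we obtain

$$\mathbb E\max_f|\mathbb G(f)|\le\sqrt p\,\mathbb E\max_f|\mathbb G(\mathsf Tf)|+C\sqrt{\tau_d}\,\mathbb E\max_f|\mathbb B(f)|.$$

Dudley's bound gives $\mathbb E\max_f|\mathbb B(f)|\le C\sqrt d$. For the first term, apply (7) with $V=\sqrt\theta Z$ and use $k(\theta r)\le CK_d(r)$. This gives $\mathcal E_n(\mathsf T\mathcal F)\le C\sqrt{v_d}$. Since $nv_d\to d\tau_d$, the first term is also at most $C\sqrt{d\tau_d}$.

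For an infinite VC class, let $\pi$ map it to a finite subset, with $\|f-\pi f\|_{L^2(\gamma)}\le\epsilon$. VC classes are asymptotically equicontinuous in mean under independent sampling (van der Vaart and Wellner, 1996), that is,

$$\lim_{\epsilon\to0}\limsup_{M\to\infty}\sqrt M\,\Delta_M(\{f-\pi f\})=0.$$

Theorem 2, with $N=n/\sum_ur(u)$ and $n$ large, transfers this to $\sqrt n\,\mathcal E_n(\{f-\pi f\})$. The bound for finite classes does not depend on their cardinality, so the result follows. ∎

## F Proofs of Remark 1 and the Corollaries

**Roughness of Matérn Fields.** We use a Fourier comparison in the manner of Schaback (1995). Rescale the sites so that the range is one. The spectral density is at least $c(1+|\omega|)^{-2\nu-D}$, and $1-r(x)\le C_0|x|^{2\nu}$ for some $C_0\ge1$.

Choose a smooth positive definite function $\zeta$ with $\zeta(0)=1$ that vanishes for $|x|\ge1$. Put $\delta_j=(2^{-j}/C_0)^{1/(2\nu)}$, and let $R_j$ be the matrix of $\zeta(\cdot/\delta_j)$ at the sites. If $|x|<\delta_j$ then $r(x)>1-2^{-j}$, so $R_j$ has the required zeros.

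The Fourier transform of $\sum_j2^{-j}\zeta(\cdot/\delta_j)$ is at most

$$
C\sum_j\delta_j^{2\nu+D}(1+\delta_j|\omega|)^{-2\nu-D-1}\le C(1+|\omega|)^{-2\nu-D}.
$$

Hence $r-\kappa\sum_j2^{-j}\zeta(\cdot/\delta_j)$ is positive definite for some $\kappa=\kappa(\nu,D)>0$.

**Homogeneity of Grids.** Fix a radius, and let $b$ be the number of points of $\{0,\dots,m-1\}^D$ within that radius of the origin. Every ball of this radius around a grid point contains at most $2^Db$ grid points.

Each grid point has at least $\lfloor m/2\rfloor$ steps available in one direction along every axis. The map $u\mapsto\lfloor u/2\rfloor$ is at most $2^D$-to-one, so every such ball contains at least $2^{-D}b$ grid points. Thus $L=4^D$ suffices.

**Proof of Corollary 1.** Write

$$\hat R(g)-R_{\mathrm{te}}(g)=P_n\big(\hat w(\ell_g-m_g)\big)+\langle m_g,P_n(\hat w\Phi)-Q\Phi\rangle_{\mathcal H}.$$

Every function $w(\ell_g-m_g)$ has $P$-mean zero. By Jensen's inequality, $\{m_g\}$ has Rademacher dimension at most $d$. The identity $4xy=(x+y)^2-(x-y)^2$ and the contraction inequality then show that $\{w(\ell_g-m_g)/B\}$ has Rademacher dimension $O(d)$. Theorem 1(a) bounds the expected supremum of the first term by $CB\sqrt{v_d}$.

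For any fixed $w\in\mathcal W$, optimality of $\hat w$ gives

$$\|P_n(\hat w\Phi)-Q\Phi\|\le\|(P_n-P)(w\Phi)\|+\|P(w\Phi)-Q\Phi\|+2\|\hat Q\Phi-Q\Phi\|.$$

The Hermite expansion gives $|\operatorname{Cov}(f(O_s),f(O_t))|\le|r_{st}|Pf^2$, so $\operatorname{Var}(P_nf)\le Pf^2/N(1)$. Summing over an orthonormal basis of $\mathcal H$ yields $\mathbb E\|(P_n-P)(w\Phi)\|^2\le B^2/N(1)$. Taking the infimum over $w$ proves the bound. The excess risk of a minimizer of $\hat R$ is at most twice the uniform error. ∎

**Proof of Corollary 2.** The unit-range Matérn correlation $r$ is decreasing, decays exponentially, and satisfies $1-r(x)\asymp x^{2\nu}$ on $[0,1]$. Since $1\le\ell\le m$,

$$
nv_d=\sum_{u\in\mathbb Z^D}\prod_{i=1}^D\Big(1-\frac{|u_i|}m\Big)_+K_d\big(r(|u|/\ell)\big)
\asymp d+\ell^D+\sum_{1\le|u|\le\ell}\min\Big\{d,\Big(\frac\ell{|u|}\Big)^{\nu p}\Big\}.
$$

Splitting the last sum at $|u|=\ell d^{-1/(\nu p)}$ gives the three cases. When this radius is below one, the term $d$ absorbs the difference from the stated expression.

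If $\nu p<D$, take $d=\ell^D$. Then $N(d)\asymp n$ and $v_d\asymp\ell^D/n$. By Jensen's inequality, $M\Delta_M$ is nondecreasing over the integers, so $\Delta_{N(d)}\le C\Delta_n$. Theorem 1(b) gives the last claim. ∎
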